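# ON ADAPTIVE RATES AND LOG-NORMAL FACTORS OF LIMIT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an estimator sequence converges uniformly to a nonatomic limit distribution $Q$, after centering and scaling by arbitrary nonrandom constants which may depend on the underlying distribution. Along a locally asymptotically normal family indexed by the real line, the scale can vary only if $Q$ has a multiplicative log-normal factor. The largest such factor determines the price of adaptation. For the value of a bounded density at a point, with unknown smoothness $s<2$ and nearly the optimal rate required for $s=2$, the rate $(n/\log^2 n)^{s/(2s+1)}$ is attainable if and only if $Q$ has such a factor. We obtain the exact constant for every $Q$.

*Key words and phrases:* Adaptive estimation, convolution theorem, convergence of types, rate bounds.

## 1. Introduction

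Throughout, $\mathfrak P$ is a family of probability measures on a measurable space, and $\kappa:\mathfrak P\to\mathbb R$ is a functional. An estimator $\kappa^{(n)}$, possibly randomized, is based on $n$ independent observations from an unknown $P\in\mathfrak P$.

Pfanzagl (1999, Theorem 2.1) shows that, at an optimal rate $c_n=n^\alpha$ with $\alpha<1/2$, the errors $c_n(\kappa^{(n)}-\kappa(P))$ cannot converge uniformly to limits with mean zero, subject to a moment condition. See also Pfanzagl (2000). This need cost very little. Independent noise of an order slightly larger than $1/c_n$ produces any limit distribution, with an arbitrarily small loss of rate. If a bias term is admitted, as in his Remark 2.3 and Example 4.6, there may be no loss at all.

We show that the cost becomes definite when the estimator must also converge faster at some point of the model, as adaptive estimators do. This remains so with arbitrary bias terms and scale factors, and without moment conditions. Unlike Pfanzagl, we use local asymptotic normality (LAN).

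The cost depends on the limit distribution $Q$, assumed nonatomic, through one number. Let $\tau(Q)$ be the largest $\tau\ge0$ such that $Q$ is the distribution of $c+e^{\tau Z}W$, with $c$ constant and $Z$ standard normal and independent of $W$. Our results are the following.

(i) In a LAN family indexed by $\mathbb R$, an estimator with the same limit distribution up to location and scale under all alternatives has, in the limit, one of the forms $\mu Z+W$ and $c+e^{\tau Z}W$ (Theorem 2.1).

(ii) Along a LAN path of length $t\to\infty$, an estimator with a uniform limit of this kind can move away from the initial value of $\kappa$ by at most $e^{(\tau(Q)+o(1))t}$ times its initial error (Theorem 2.2).

(iii) Consider the value at a point of a density bounded by 1, with smoothness $s<2$, and require the rate $n^{2/5-o(1)}$ for $s=2$. Put $\alpha=s/(2s+1)$. The worst error, multiplied by an explicit rate of order $(n/\log^2n)^\alpha$, has the exact asymptotic bound $\tau(Q)^{-2\alpha}$. If $\tau(Q)>0$, one estimator sequence attains this bound for all $s<2$ (Theorems 3.1 and 4.1).

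The known prices of adaptation are smaller. For risks of power type the rate is $(n/\log n)^\alpha$; see Lepski (1990), Brown and Low (1996), and, for exact constants, Lepski and Spokoiny (1997). Cai and Low (2005) bound error probabilities under a constraint on the mean squared error. If only error probabilities count, the logarithm can be replaced by $\log\log n$; see Carpentier and Kim (2015) for the extreme value index, and Remark 3.1 below. That estimators based on model selection converge nonuniformly is well known (Leeb and Pötscher (2005)). Our bounds apply to all estimators with a uniform limit.

Result (i) extends the convolution theorem of Hájek (1970). For a fixed scale, it is known that the centering must be linear; see van der Vaart (1991) and Hirano and Porter (2012). The new point is that free centering and scaling admit exactly one further possibility.

Section 2 contains the lower bound, Section 3 the matching construction, and Section 4 the examples. The theorems are proved in Section 5.

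## 2. The main result

We write $P\circ h$ for the distribution of $h$ under $P$, $D$ for the Kolmogorov distance, and $d(P,P')=\sup_A|P(A)-P'(A)|$. The letter $Z$ always denotes a standard normal variable.

### 2.1 *The definition of "uniform limit type"*

For distributions $M,Q$ on $\mathbb R$ let
$$\bar D(M,Q):=\inf_{a\in\mathbb R,\ b>0}D\big(M\circ(u\to(u-a)/b),\,Q\big).$$
This is a pseudometric, since $D$ is invariant under increasing affine maps.

**DEFINITION 2.1.** The sequence $\kappa^{(n)}$ has the *uniform limit type* $Q_P$ on $\mathfrak P$ if every $Q_P$ is nonatomic and
$$\lim_{n\to\infty}\sup_{P\in\mathfrak P}\bar D(P^n\circ\kappa^{(n)},Q_P)=0.\tag{2.1}$$

Equivalently, the distribution of $(\kappa^{(n)}-a_n(P))/b_n(P)$ converges uniformly to $Q_P$ for some constants $a_n(P)$ and $b_n(P)>0$. Pfanzagl's condition (2.7) is the case $a_n(P)=\kappa(P)$, $b_n(P)=1/c_n$. The constants need not be known or estimable. Norming by random factors is not covered.

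**DEFINITION 2.2.** A distribution $Q$ has a *log-normal factor of order* $\tau\ge0$ if it is the distribution of
$$c+e^{\tau Z}W,\qquad c\in\mathbb R,\quad W\text{ independent of }Z.\tag{2.2}$$
The supremum of these orders is denoted by $\tau(Q)$.

**PROPOSITION 2.1.** *If $Q$ is nonatomic, the supremum $\tau(Q)$ is finite and attained. Moreover,*
$$\tau(Q)^2\le\liminf_{k\to\infty}\ 2k^{-2}\log\int|u|^kQ(du).\tag{2.3}$$

PROOF. The right side of (2.3) is nonnegative, so assume $\tau(Q)>0$. Let $U$ have distribution $Q$, and let $U-c_k$ be distributed as $e^{\tau_kZ}W_k$, where $0<\tau_k\uparrow\tau(Q)$. Then $\log|U-c_k|$ has a density bounded by $1/\tau_k$.

If $|c_k|\to\infty$ along a subsequence, then $\log|U-c_k|-\log|c_k|\to0$, contradicting this bound. Hence we may assume $c_k\to c$. Now $\log|U-c_k|$ converges almost surely, which excludes $\tau_k\to\infty$. Since $\Pr\{|W_k|>x\}\le2\Pr\{|U-c_k|>x\}$, the sequence $W_k$ is tight. Any weak limit point gives (2.2) with $\tau=\tau(Q)$.

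Finally, $E|U-c|^k\ge e^{\tau^2k^2/2}\varepsilon^k\Pr\{|W|\ge\varepsilon\}$ for every $\varepsilon>0$. This implies (2.3). □

Thus $\tau(Q)=0$ if $\int e^{\varepsilon|u|}Q(du)<\infty$ for some $\varepsilon>0$. If $W$ in (2.2) is normal or a nonzero constant, and $\tau>0$, then $\tau(Q)=\tau$. Heavy tails are not sufficient for $\tau(Q)>0$. For the Cauchy density $p$, the function $v\to e^vp(c+e^v)$ has complex poles. It is therefore not a normal convolution, and $\tau(Q)=0$.

### 2.2 *A convolution theorem for types*

For every $\theta\in\mathbb R$, let $P_{n,\theta}$ be defined for all large $n$. The LAN condition requires statistics $Z_n$ such that, under $P_{n,0}^n$,
$$Z_n\Rightarrow Z,\qquad \log\frac{dP^n_{n,\theta}}{dP^n_{n,0}}=\theta Z_n-\frac{\theta^2}2+o_p(1).\tag{2.4}$$

**THEOREM 2.1.** *Assume (2.4) for every $\theta\in\mathbb R$. Let $Q$ be nonatomic, and assume that for every $\theta$ there are constants $a_n(\theta)$ and $b_n(\theta)>0$ with*
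$$P^n_{n,\theta}\circ\frac{\kappa^{(n)}-a_n(\theta)}{b_n(\theta)}\Rightarrow Q.$$
*Consider a subsequence along which $\big((\kappa^{(n)}-a_n(0))/b_n(0),\,Z_n\big)\Rightarrow(U,Z)$ under $P^n_{n,0}$. Along this subsequence the limits*
$$a(\theta)=\lim\frac{a_n(\theta)-a_n(0)}{b_n(0)},\qquad b(\theta)=\lim\frac{b_n(\theta)}{b_n(0)}$$
*exist, and one of the following holds, with $W$ independent of $Z$.*

(i) *For some $\mu\in\mathbb R$, we have $a(\theta)=\mu\theta$, $b(\theta)=1$ and $U=\mu Z+W$.*

(ii) *For some $c\in\mathbb R$ and $\tau\ne0$, we have $a(\theta)=c(1-e^{\tau\theta})$, $b(\theta)=e^{\tau\theta}$ and $U=c+e^{\tau Z}W$.*

*In particular, $|\log b(\theta)|\le\tau(Q)|\theta|$.*

### 2.3 *Beyond contiguous alternatives*

To obtain rate bounds, we apply Theorem 2.1 at each step of a path of increasing length.

**DEFINITION 2.3.** Let $t_n\in\mathbb N$, $t_n\to\infty$. The families $\{P_{n,t}:0\le t\le t_n\}\subset\mathfrak P$ form a *LAN path from $P_0$* if

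(a) $P_{n,0}=P_0$ and $\sup_td(P_{n,t},P_0)\to0$;

(b) for every sequence $k_n\in[0,t_n]$, the family $\theta\to P_{n,k_n+\theta}$ fulfills (2.4), for each $\theta$ along those $n$ for which $k_n+\theta\in[0,t_n]$.

**THEOREM 2.2.** *Assume that $\kappa^{(n)}$ has the uniform limit type $Q_P$ on $\mathfrak P$, and that $\kappa^{(n)}-\kappa(P_0)=O_p(r_n)$ under $P_0^n$, where $r_n>0$. Then, for every LAN path from $P_0$ and every $\varepsilon>0$,*
$$\lim_{n\to\infty}P^n_{n,t_n}\Big\{|\kappa^{(n)}-\kappa(P_0)|\le r_n\exp\big[(\tau(Q_{P_0})+\varepsilon)t_n\big]\Big\}=1.\tag{2.5}$$

The endpoints of the path can be distinguished with error probabilities tending to zero. Nevertheless, at the far end the estimator still has to stay near $\kappa(P_0)$.

## 3. The case $\tau(Q)>0$

The bound (2.5) is matched by a general construction. For every large $n$, let $f_0,\dots,f_J$ be measurable functions and $\sigma_0,\dots,\sigma_J$ positive numbers, all depending on $n$, such that
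$$J\le\log^2n,\qquad\sigma_{j-1}<\sigma_j\le2\sigma_{j-1},\qquad\sigma_J\le n\sigma_0,\tag{3.1}$$
$$\sup_{P\in\mathfrak P}\int f_j^2\,dP\le n\sigma_j^2,\qquad |f_j|\le n\sigma_j/\log^3n.\tag{3.2}$$
The linear estimator $T_j:=n^{-1}\sum_{\nu=1}^nf_j(x_\nu)$ has standard deviation at most $\sigma_j$. Its bias enters through
$$B_k(P):=\max_{j\ge k}\Big|\int f_j\,dP-\kappa(P)\Big|.$$

**THEOREM 3.1.** *Assume (3.1) and (3.2). Let $Q$ be nonatomic with $\tau:=\tau(Q)>0$, and put*
$$R_n(P):=\min_{0\le k\le J}\Big\{B_k(P)+\sigma_k\Big(\frac1\tau\log\frac{\sigma_k}{\sigma_0}+\log^{3/4}n\Big)\Big\}.$$
*There is a randomized estimator sequence with the uniform limit type $Q$ on $\mathfrak P$ such that, for every $\varepsilon>0$,*
$$\lim_{n\to\infty}\inf_{P\in\mathfrak P}P^n\{|\kappa^{(n)}-\kappa(P)|\le(1+\varepsilon)R_n(P)\}=1.\tag{3.3}$$

*Remark 3.1.* If no limit type is required, $R_n(P)$ can be replaced by $\min_k\{B_k(P)+6\sigma_k(\log\log n)^{1/2}\}$. This is a standard bound of Lepski type. We verify it after the proof of Theorem 3.1.

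*Remark 3.2.* For nonatomic distributions on $\mathbb R$, no randomization is needed. The construction uses symmetric functions of the sample and an independent pair $(Z,W)$. The rank vector is uniform on $n!$ points and independent of the order statistics. Hence $(Z,W)$ may be replaced by functions of the ranks which converge to it in distribution, without changing the proof.

The purpose of the construction is to show that the lower bound is exact. Its centering constants are unknown, so it does not supply adaptive confidence intervals (compare Low (1997)).

## 4. Examples

*Example 4.1. A density of unknown smoothness.*

Let $\mathfrak P$ consist of the distributions on $\mathbb R$ with a density $p\le1$ which is continuous at 0, and let $\kappa(P)=p(0)$. For $0<s\le2$ and $L>0$, let $\mathfrak P_{s,L}$ be the subfamily on which, for some $\lambda=\lambda(P)\in\mathbb R$,
$$|p(x)-p(0)-\lambda x|\le L|x|^s\qquad\text{for }|x|\le1/4.$$
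Families of this kind go back to Sacks and Ylvisaker (1981). For known $s$, the optimal rate is $n^\alpha$ with $\alpha=s/(2s+1)$. For $s<2$ put
$$q:=\frac{4\alpha^2}{1-\alpha},\qquad c_n(s,L):=L^{2\alpha-1}\left(\frac{q\,n}{(2/5-\alpha)^2\log^2n}\right)^{\alpha}.\tag{4.1}$$

Let $P_0$ have the density $p_0$ which equals 1 on $[-1/4,1/4]$ and $1/2$ on $F:=\{1/4<|x|\le3/4\}$. It belongs to every $\mathfrak P_{s,L}$. An estimator sequence with nearly the optimal rate for $s=2$ fulfills, in particular,
$$\kappa^{(n)}-\kappa(P_0)=O_p(n^{-\beta})\ \text{ under }P_0^n,\quad\text{for every }\beta<2/5.\tag{4.2}$$

**THEOREM 4.1.** (i) *Let $s\in(0,2)$ and $L>0$. If $\kappa^{(n)}$ fulfills (4.2) and has the uniform limit type $Q_P$ on $\mathfrak P_{s,L}$, then*
$$\lim_{n\to\infty}\inf_{P\in\mathfrak P_{s,L}}P^n\{c_n(s,L)|\kappa^{(n)}-\kappa(P)|<u\}=0\quad\text{for }0<u<\tau(Q_{P_0})^{-2\alpha}.$$
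*If $\tau(Q_{P_0})=0$, this holds for every $u>0$.*

(ii) *Let $Q$ be nonatomic with $\tau(Q)>0$. There is one estimator sequence, with the uniform limit type $Q$ on all of $\mathfrak P$, such that for every $s\in(0,2)$ and $L>0$*
$$\lim_{n\to\infty}\inf_{P\in\mathfrak P_{s,L}}P^n\{c_n(s,L)|\kappa^{(n)}-\kappa(P)|<u\}=1\quad\text{for }u>\tau(Q)^{-2\alpha}.$$
*Its error is $O_p(n^{-2/5}\log^{3/4}n)$, uniformly on every $\mathfrak P_{2,L}$. Hence it fulfills (4.2).*

Under (4.2), the rate $(n/\log^2n)^\alpha$ is therefore attainable with the uniform limit type $Q$ if and only if $\tau(Q)>0$. Since (i) is derived from Theorem 2.2, part (ii) also shows that a positive constant $\tau(Q)$ in (2.5) can never be reduced.

The loss is caused by the limit distribution. The estimator of Remark 3.1 fulfills (4.2) and attains the rate $(n/\log\log n)^\alpha$ on every $\mathfrak P_{s,L}$ with $s<2$; see (5.11).

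*Example 4.2. The extreme value index.*

In Pfanzagl's Example 4.6, the $(1-1/x)$-quantile of $P$ is
$$x^\gamma\exp\int_1^x\frac{\eta(v)}v\,dv,\qquad |\eta(v)|\le v^{-\varrho}.$$
Here $\kappa(P)=\gamma$ ranges over a compact interval in $(0,\infty)$. The optimal rate is $n^\alpha$ with $\alpha=\varrho/(2\varrho+1)$. Let $P_0$ be the Pareto distribution given by $\eta=0$ and an interior point $\gamma_0$. Suppose that $\kappa^{(n)}$ has a uniform limit type, and error $O_p(n^{-\beta})$ under $P_0^n$ for some $\beta>\alpha$.

Choose $\lambda>0$ with $\lambda\tau(Q_{P_0})<\beta-\alpha$, and put
$$t_n=\lceil\lambda\log n\rceil,\qquad v_n=\big(n/(4\gamma_0^2t_n^2)\big)^{1/(2\varrho+1)},\qquad\delta_n=(v_n/n)^{1/2}.$$
Define $P_{n,t}$ by $\gamma_t=\gamma_0e^{t\delta_n}$ and $\eta=(\gamma_0-\gamma_t)1_{[1,v_n]}$. These distributions belong to the model for large $n$, because
$$\gamma_{t_n}-\gamma_0\sim\tfrac12v_n^{-\varrho}=\tfrac12(4\gamma_0^2t_n^2/n)^\alpha.\tag{4.3}$$

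They agree with $P_0$ below its $(1-1/v_n)$-quantile. Above this quantile the logarithmic excesses are exponential with mean $\gamma_t$. The log-likelihood ratio of $k_n+\theta$ against $k_n$ is therefore
$$\sum_i\big[(1-e^{-\theta\delta_n})E_i-\theta\delta_n\big],$$
with independent standard exponential $E_i$ and a binomial number of terms of mean $\delta_n^{-2}\to\infty$. This gives (2.4) with $Z_n=\delta_n\sum_i(E_i-1)$.

By Theorem 2.2, $\kappa^{(n)}-\gamma_0=o_p(n^{-\alpha})$ under $P^n_{n,t_n}$. The absolute error there is asymptotically equal to (4.3). Hence such an estimator sequence has at best the rate $(n/\log^2n)^\alpha$, and it can attain this rate only if $\tau(Q_{P_0})>0$. For this model we prove the lower bound only.

## 5. Lemmas and proofs

We use the convergence of types theorem in the following form. If $U_n\Rightarrow U$ and $(U_n-a_n)/b_n\Rightarrow U'$, with $b_n>0$ and both limits nondegenerate, then $a_n\to a$ and $b_n\to b\in(0,\infty)$, where $(a,b)$ is the unique pair with $b>0$ such that $U$ is distributed as $a+bU'$.

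For random variables defined together with $Z$, the phrase "under $\theta$" refers to the probability measure with density $e^{\theta Z-\theta^2/2}$.

PROOF OF THEOREM 2.1. Let $M_\theta$ be the distribution of $U$ under $\theta$. It is nonatomic. By Le Cam's third lemma, it is the limit distribution of $(\kappa^{(n)}-a_n(0))/b_n(0)$ under $P^n_{n,\theta}$. By convergence of types, the limits $a(\theta)\in\mathbb R$ and $b(\theta)\in(0,\infty)$ exist, and
$$M_\theta=Q\circ\big(u\to a(\theta)+b(\theta)u\big).\tag{5.1}$$
So far, the assumptions have been used for one $\theta$ at a time. We also have
$$d(M_\theta,M_{\theta+h})\le d(N_{(0,1)},N_{(h,1)}).\tag{5.2}$$
Hence $a$ and $b$ are continuous, again by convergence of types.

*The scale.* Let $(U',Z')$ be an independent copy of $(U,Z)$. Changing the measure by $\theta$ in both copies is the change of measure with parameter $\sqrt2\,\theta$ for the standard normal variable $(Z+Z')/\sqrt2$. By (5.1), it shifts the distribution of $\log|U-U'|$ by $\log b(\theta)$. Lemma 5.1 below gives $b(\theta)=e^{\tau\theta}$ for some $\tau\in\mathbb R$.

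If $\tau=0$, the same lemma, applied to $U$, gives (i). Otherwise we may assume $\tau>0$, replacing $Z$ by $-Z$ if necessary.

*The centering.* Choose $K$ with $Q[-K,K]\ge3/4$. For $0\le h\le1$, the right side of (5.2) is less than $1/2$. Therefore the intervals with endpoints $a(\theta)\pm Kb(\theta)$ and $a(\theta+h)\pm Kb(\theta+h)$ intersect, and
$$|a(\theta+h)-a(\theta)|\le K(1+e^\tau)e^{\tau\theta}.$$
It follows that $c:=\lim_{\theta\to-\infty}a(\theta)$ exists and is finite.

For $y\in\mathbb R$, the function $\varphi_y(z):=E\exp(iyU+zZ-z^2/2)$ is entire and bounded by $\exp((\operatorname{Im}z)^2/2)$. With $\hat Q$ the characteristic function of $Q$, (5.1) gives
$$\varphi_y(\theta)=e^{iya(\theta)}\hat Q(ye^{\tau\theta}),\qquad\theta\in\mathbb R.$$
Letting $\theta\to-\infty$ shows that $\varphi_y$ does not vanish identically.

Fix $h\in\mathbb R$, and put $g(\theta):=a(\theta+h)-e^{\tau h}a(\theta)$. The meromorphic function
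$$\Psi_y(z):=\varphi_y(z+h)/\varphi_{ye^{\tau h}}(z)$$
equals $e^{iyg(\theta)}$ for real $\theta$ outside a discrete set. Hence $\Psi_1=(\Psi_{1/k})^k$ for every $k\in\mathbb N$. The order of any zero or pole of $\Psi_1$ would be divisible by every $k$, so there is none.

The numerator and denominator of $\Psi_1$ are thus entire functions of order at most 2 with the same zeros. By Hadamard's factorization theorem, $\Psi_1$ is the exponential of a polynomial. Since $g$ is continuous, $g$ is a polynomial. It has the finite limit $c(1-e^{\tau h})$ at $-\infty$, so it is constant. Therefore $a(h)=g(0)=c(1-e^{\tau h})$.

*The factorization.* By (5.1), the distribution of $U-c$ under $\theta$ is that of $e^{\tau\theta}(U-c)$ under 0. Apply Lemma 5.1 with $V=\log|U-c|$ and $S=\operatorname{sign}(U-c)$. It shows that $W:=(U-c)e^{-\tau Z}$ is independent of $Z$. □

PROOF OF THEOREM 2.2. Write $Q=Q_{P_0}$, and let $\delta_n$ be the supremum in (2.1). For every $k\in\mathbb N$ and $P\in\mathfrak P$,
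$$\bar D(Q_P,Q)\le2\delta_k+d(P^k,P_0^k)\le2\delta_k+k\,d(P,P_0).$$
By (a), this implies $\sup_t\bar D(Q_{P_{n,t}},Q)\to0$. Hence there are constants $a_n(t)$ and $b_n(t)>0$ such that
$$\sup_{0\le t\le t_n}D\Big(P^n_{n,t}\circ\frac{\kappa^{(n)}-a_n(t)}{b_n(t)},\,Q\Big)\to0.\tag{5.3}$$

For integers $0\le k<t_n$ put
$$\eta_{n,k}:=\Big|\log\frac{b_n(k+1)}{b_n(k)}\Big|,\qquad\zeta_{n,k}:=\frac{|a_n(k+1)-a_n(k)|}{b_n(k)}.$$
Take any sequence $k_n$. By (b) and (5.3), the standardized estimator and $Z_n$ are jointly tight under $P^n_{n,k_n}$. The argument leading to (5.1), for $\theta=1$, shows that every subsequence has a further subsequence along which $\eta_{n,k_n}$ and $\zeta_{n,k_n}$ have finite limits.

If $\sqrt{t_n}\le k_n\le t_n-\sqrt{t_n}$, then every $\theta\in\mathbb R$ is eventually admissible in (b). By Theorem 2.1, the limit of $\eta_{n,k_n}$ is then at most $\tau(Q)$. Choosing maximizing indices $k_n$, we obtain
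$$\max_k(\eta_{n,k}+\zeta_{n,k})=O(1),\qquad\max_{\sqrt{t_n}\le k\le t_n-\sqrt{t_n}}\eta_{n,k}\le\tau(Q)+o(1).$$
Summation over $k$ gives
$$\max_kb_n(k)\le b_n(0)e^{(\tau(Q)+o(1))t_n},\qquad|a_n(t_n)-a_n(0)|=O\big(t_n\max_kb_n(k)\big).\tag{5.4}$$

For $K$ large, $P_0^n\{|\kappa^{(n)}-\kappa(P_0)|\le Kr_n\}\ge3/4$ eventually. By (5.3), the interval with endpoints $(\kappa(P_0)-a_n(0)\pm Kr_n)/b_n(0)$ eventually has $Q$-measure at least $1/2$. It therefore meets a fixed compact set. Since $Q$ is nonatomic, its length is bounded away from zero. Hence $b_n(0)=O(r_n)$ and $a_n(0)-\kappa(P_0)=O(r_n)$.

Under $P^n_{n,t_n}$ we have $\kappa^{(n)}=a_n(t_n)+O_p(b_n(t_n))$. Now (2.5) follows from (5.4). □

PROOF OF THEOREM 3.1. We construct a location statistic and add noise at a slowly varying scale. The comparison of intervals follows Lepski (1990) and Goldenshluger and Nemirovski (1997). Noise at a slowly varying scale is used in differential privacy by Nissim *et al.* (2007), and with log-normal multipliers by Bun and Steinke (2019). Here the sampling error of the scale itself must become part of the prescribed log-normal factor.

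Let $n$ be large. All bounds below are uniform in $P$. Put
$$\ell=\log n,\qquad w=\ell^{3/4},\qquad u_j=\log(\sigma_j/\sigma_0)\le\ell,\qquad d_j=\sigma_j(u_j/\tau+w).$$
Thus $R:=R_n(P)=\min_k(B_k(P)+d_k)$. On $\mathbb R^{J+1}$ use the norm $\|y\|=\max_j|y_j|/\sigma_j$. Let $T=(T_0,\dots,T_J)$, and let $m$ be its expectation. By (3.2) and Bernstein's inequality,
$$P^n\{\|T-m\|>x\}\le2(J+1)e^{-x^2/3},\qquad0\le x\le\ell.$$
With $\rho:=3(\log\ell)^{1/2}$, the event $\Omega_n:=\{\|T-m\|\le\rho\}$ therefore has probability tending to 1.

*Step 1. The location.* Let $I_j(y)=[y_j-d_j,\,y_j+d_j]$. Put $A_0(y)=y_0$, and let $A_j(y)$ be the point of $I_j(y)$ nearest to $A_{j-1}(y)$. This point is the median of $A_{j-1}(y)$ and the two endpoints. By induction,
$$|A_j(y)-A_j(y')|\le\sigma_j\|y-y'\|.\tag{5.5}$$
For any $k$ we have $|A_k(m)-\kappa(P)|\le B_k(P)+d_k$. For $j>k$, the point $A_j(m)$ lies between $A_{j-1}(m)$ and $m_j$, so it obeys the same bound. Hence
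$$|A_J(m)-\kappa(P)|\le R.\tag{5.6}$$

*Step 2. The scale.* The linear functionals $z_{ij}(y)=(y_i-y_j)/(\sigma_i+\sigma_j)$ have norm at most 1. For $0\le u\le u_J$ put
$$H(u,y)=\max z_{ij}(y),\qquad S(u,y)=\ell^{1/2}\log\Big[(J+1)^{-2}\sum\exp\big(\ell^{-1/2}z_{ij}(y)\big)\Big].$$
The maximum and the sum extend over all ordered pairs $(i,j)$ with $u_i,u_j\ge u$. As a function of $u$, $S$ is a nonincreasing step function, and
$$H-2\ell^{1/2}\log(J+1)\le S\le H.$$
The first derivative of $S$ in $y$ is a weighted mean of the $z_{ij}$. The second is $\ell^{-1/2}$ times their weighted covariance. These derivatives have norms at most $1$ and $\ell^{-1/2}$, respectively.

Fix a smooth nondecreasing function $G$ which equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Define
$$\Lambda(y):=\int_0^{u_J}G\big(\ell^{-1/2}(S(u,y)-u/\tau)\big)\,du.$$
The argument of $G$ is strictly decreasing in $u$, and piecewise linear with slope $-1/(\tau\ell^{1/2})$. If $G$ is replaced by any function $g\ge0$, the integral is therefore at most $\tau\ell^{1/2}\int g$. Using this for $G'$ and $|G''|$, we obtain
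$$\|\Lambda'(y)\|\le\tau,\qquad\|\Lambda''(y)\|\le\tau\Big(1+\int|G''|\Big)\ell^{-1/2}.\tag{5.7}$$

Put $b(y):=\ell^{1/3}\sigma_0e^{\Lambda(y)}$. We claim that
$$b(m)\le\ell^{-1/6}R.\tag{5.8}$$
Let $k$ attain the minimum in $R$, and define $u$ by $\sigma_0e^u=\ell^{-1/2}R$. Since $R\ge w\sigma_k$, we have $u\ge u_k$. If $u\le u_J$, then $H(u,m)\le B_k(P)/(\sigma_0e^u)\le\ell^{1/2}$, so the integrand of $\Lambda(m)$ vanishes from $u$ onwards. Thus $\Lambda(m)\le u$, which is also true if $u>u_J$. This proves (5.8).

*Step 3. The fluctuation of the location is negligible.* We show that, on $\Omega_n$,
$$|A_J(T)-A_J(m)|\le8\rho(1+\ell^{1/4}/\tau)\,\sigma_0e^{\Lambda(m)}=o(b(m)).\tag{5.9}$$
If $\Lambda(m)=u_J$, this follows from (5.5). Otherwise let $k$ be the smallest index with $u_k>\Lambda(m)$. Then $\sigma_k\le2\sigma_0e^{\Lambda(m)}$. The integrand of $\Lambda(m)$ is nonincreasing, so it is less than 1 at $u_k$. Hence
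$$H(u_k,m)\le u_k/\tau+2\ell^{1/2}(1+\log(J+1))\le u_k/\tau+w/4.$$
The intervals with endpoints $m_j\pm\sigma_j(u_k/\tau+w/4)$, $j\ge k$, therefore intersect pairwise. Let $v$ be a common point. Since $\rho\le w/4$, we have on $\Omega_n$, for both $y=m$ and $y=T$,
$$[v-w\sigma_j/2,\ v+w\sigma_j/2]\subset I_j(y),\qquad j\ge k.$$
It follows that $|A_j(y)-v|\le|A_k(y)-v|\le2d_k$ for $j\ge k$.

Let $k'$ be the largest index with $\sigma_{k'}\le4d_k/w$. Then $k'\ge k$. For $j>k'$ we have $w\sigma_j/2>2d_k$, so $A_{j-1}(y)\in I_j(y)$. Thus $A_J(y)=A_{k'}(y)$ for both values of $y$. By (5.5), the left side of (5.9) is at most $4\rho d_k/w$, and (5.9) follows.

*Step 4. The fluctuation of the log-scale is normal.* Put $\lambda_j(y)=\sigma_j\,\partial\Lambda(y)/\partial y_j$ and $\chi_j=f_j/(n^{1/2}\sigma_j)$. By (5.7), $\sum_j|\lambda_j(y)|\le\tau$. On $\Omega_n$,
$$\Lambda(T)-\Lambda(m)=n^{-1/2}\sum_{\nu=1}^n\sum_j\lambda_j(m)\Big(\chi_j(x_\nu)-\int\chi_j\,dP\Big)+O(\rho^2\ell^{-1/2}).$$
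The leading term is a sum of $n$ independent centered variables, each bounded by $2\tau\ell^{-3}$. Its variance is
$$V=\sum_{i,j}\lambda_i(m)\lambda_j(m)\operatorname{cov}_P(\chi_i,\chi_j)\le\tau^2.$$

Define $\hat V$ by substituting $T$ for $m$, and sample covariances for covariances. On $\Omega_n$, (5.7) gives $\sum_j|\lambda_j(T)-\lambda_j(m)|=O(\rho\ell^{-1/2})$, and the sample means of the $\chi_j$ have errors at most $\rho n^{-1/2}$. The sample mean of $\chi_i\chi_j$ has variance at most $\ell^{-6}$, and there are $O(\ell^4)$ pairs. By Chebyshev's inequality, the largest error of the sample covariances tends to zero in probability. Hence $\hat V-V=o_p(1)$.

*Step 5. The estimator.* By Proposition 2.1, $Q$ has a representation (2.2) with $\tau=\tau(Q)$. Take $(Z,W)$ from this representation, independent of the sample, and put
$$\kappa^{(n)}:=A_J(T)+b(T)\exp\big[(\tau^2-\hat V)_+^{1/2}Z\big]\,W.$$
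Consider any sequence $P_n\in\mathfrak P$, and a subsequence along which $V$ converges. By Step 4 and Lindeberg's theorem,
$$\Lambda(T)-\Lambda(m)+(\tau^2-\hat V)_+^{1/2}Z\Rightarrow N_{(0,\tau^2)}.$$
The left side is independent of $W$. Together with (5.9), this gives
$$\frac{\kappa^{(n)}-A_J(m)}{b(m)}\Rightarrow e^{\tau Z}W.$$
The limit is a translate of $Q$. It is nonatomic, so the convergence holds in Kolmogorov distance. Since $P_n$ was arbitrary, (2.1) follows. Relation (3.3) follows from (5.6) and (5.8). □

For Remark 3.1, use the estimator $A_J(T)$ with $d_j=\rho\sigma_j$. On $\Omega_n$ we have $|A_k(T)-\kappa(P)|\le B_k(P)+2\rho\sigma_k$. Since $m_j\in I_j(T)$, each later $A_j(T)$ lies between $A_{j-1}(T)$ and $m_j$, and obeys the same bound.

PROOF OF THEOREM 4.1. We have $\int(1-|x|^s)_+^2\,dx=q$. For $1\le t=O(\log n)$, define $h$ and $\omega_n(t)$ by
$$qL^2h^{2s+1}=t^2/n,\qquad\omega_n(t):=Lh^s=L^{1-2\alpha}\big(t^2/(qn)\big)^\alpha.\tag{5.10}$$
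By (4.1), $c_n(s,L)\,\omega_n(t)\to\lambda^{2\alpha}$ if $t\sim\lambda(2/5-\alpha)\log n$.

Ad (i). Write $\tau=\tau(Q_{P_0})$. Choose $\lambda$ with $u<\lambda^{2\alpha}$ and $\lambda\tau<1$. Put $t_n=\lceil\lambda(2/5-\alpha)\log n\rceil$, and take $h$ from (5.10) with $t=t_n$. With $\psi(x)=L(h^s-|x|^s)_+$, let $P_{n,t}$ have the density
$$p_0+\frac t{t_n}\Big(1_F\int\psi\,dx-\psi\Big),\qquad0\le t\le t_n.$$
The set $F$ has Lebesgue measure 1. For large $n$, these are therefore densities of members of $\mathfrak P_{s,L}$. The $P_0$-density of $P_{n,t}$ is $1+tn^{-1/2}g_n$, where
$$g_n=\frac{n^{1/2}}{t_n}\Big(2\cdot1_F\int\psi\,dx-\psi\Big).$$
We have $\int g_n^2\,dP_0=1+O(h)$ and $t_nn^{-1/2}\sup|g_n|\to0$. By Lemma 5.2, this is a LAN path.

Apply Theorem 2.2 with $r_n=n^{-\beta}$. Since $\lambda\tau<1$, we can choose $\beta<2/5$ and $\varepsilon>0$ such that $(\tau+\varepsilon)\lambda(2/5-\alpha)<\beta-\alpha$. Hence $\kappa^{(n)}-\kappa(P_0)=o_p(n^{-\alpha})$ under $P^n_{n,t_n}$. On the other hand, $\kappa(P_0)-\kappa(P_{n,t_n})=\omega_n(t_n)$. Therefore $c_n(s,L)|\kappa^{(n)}-\kappa(P_{n,t_n})|$ converges in probability to $\lambda^{2\alpha}>u$.

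Ad (ii). The symmetric kernels $K_r(x)=\frac{r+1}{2r}(1-|x|^r)_+$, $r>0$, fulfill
$$\int K_r=1,\qquad\int K_r^2=\frac{r+1}{2r+1},\qquad\int|x|^sK_r(x)\,dx=\frac{r+1}{(s+1)(s+r+1)}.$$
Put $\ell=\log n$ and $\alpha_j=2/5-j/\ell^2$, and let $J$ be the largest $j$ with $\alpha_j\ge\ell^{-1/2}$. Define
$$\sigma_j=n^{-\alpha_j},\qquad s_j=\frac{\alpha_j}{1-2\alpha_j},\qquad h_j=\frac{1-\alpha_j}{n\sigma_j^2},\qquad f_j(x)=h_j^{-1}K_{s_j}(x/h_j).$$
None of these depends on $s$ or $L$. Condition (3.1) holds, with $\sigma_j/\sigma_{j-1}=e^{1/\ell}$. Since $p\le1$, we have $\int f_j^2\,dP\le(1-\alpha_j)/h_j=n\sigma_j^2$. Moreover,
$$\sup|f_j|/(n\sigma_j)=\sigma_j/(2\alpha_j)\le\ell^{1/2}\exp(-\ell^{1/2}).$$
Hence (3.2) holds for large $n$. Let $\kappa^{(n)}$ be the estimator of Theorem 3.1.

Both $h_j$ and $s_j$ decrease with $j$, and $h_0\le n^{-1/5}$. The integral $\int|x|^sK_r(x)\,dx$ increases with $r$. Therefore
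$$B_k(P)\le Lh_k^s\,\frac{s_k+1}{(s+1)(s+s_k+1)},\qquad P\in\mathfrak P_{s,L}.$$
For $s=2$, the choice $k=0$ gives $R_n(P)\le(L+\ell^{3/4})n^{-2/5}$.

Now let $s<2$, and take $t$ and $h$ as in (5.10). Put $\sigma_*=((1-\alpha)/(nh))^{1/2}$. Then $t\sigma_*=2\alpha\,\omega_n(t)$, so $\sigma_*=n^{-\alpha+o(1)}$. Let $k$ be the smallest index with $\sigma_k\ge\sigma_*$, which exists for large $n$. We have $\sigma_k\sim\sigma_*$, $\alpha_k\to\alpha$, $s_k\to s$ and $h_k\sim h$. Since $1/(2s+1)=1-2\alpha$,
$$\sup_{P\in\mathfrak P_{s,L}}B_k(P)+t\sigma_k\le\big((1-2\alpha)+2\alpha+o(1)\big)\omega_n(t)=(1+o(1))\,\omega_n(t).\tag{5.11}$$

Choose $t=(2/5-\alpha)\ell/\tau(Q)$. Then $\log(\sigma_k/\sigma_0)/\tau(Q)+\ell^{3/4}\sim t$. Hence
$$\limsup_{n\to\infty}\ c_n(s,L)\sup_{P\in\mathfrak P_{s,L}}R_n(P)\le\tau(Q)^{-2\alpha},$$
and the assertion follows from (3.3). □

The next lemma is the known case of a fixed scale. Its second part is Bickel's proof of the convolution theorem (see Bickel *et al.* (1993), Section 2.3).

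**LEMMA 5.1.** *Let $V$ be a real random variable and $S$ a random variable with finitely many values, both defined together with $Z$. Let $g$ be continuous. Assume that, for every $\theta\in\mathbb R$, the distribution of $(V,S)$ under $\theta$ is that of $(V+g(\theta),S)$ under 0. Then $g(\theta)=\mu\theta$ for some $\mu\in\mathbb R$, and $(V-\mu Z,S)$ is independent of $Z$.*

PROOF. The entire function $\varphi_y(z)=E\exp(iyV+zZ-z^2/2)$ is bounded by $\exp((\operatorname{Im}z)^2/2)$. For real $\theta$ it equals $e^{iyg(\theta)}\varphi_y(0)$. Choose $y>0$ with $\varphi_y(0)\ne0$. Then $\varphi_y\varphi_{-y}=|\varphi_y(0)|^2$ on $\mathbb R$, hence on $\mathbb C$. So $\varphi_y$ has no zeros.

By Hadamard's theorem, $\varphi_y=\varphi_y(0)e^\pi$ for a polynomial $\pi$ of degree at most 2 with $\pi(0)=0$. Since $g$ is continuous and $g(0)=0$, we have $\pi=iyg$ on $\mathbb R$. Thus $g(\theta)=\mu\theta+\nu\theta^2$ with real $\mu,\nu$. But $\operatorname{Re}\pi(\theta+i)=-y\mu-2y\nu\theta$ is bounded above on $\mathbb R$. Hence $\nu=0$.

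For every value $s$ of $S$, the identity
$$E\,1_{\{S=s\}}e^{iyV+zZ-z^2/2}=e^{iy\mu z}\,E\,1_{\{S=s\}}e^{iyV},\qquad y\in\mathbb R,$$
extends from real to complex $z$. With $z=i(v-\mu y)$, $v\in\mathbb R$, it becomes
$$E\,1_{\{S=s\}}e^{iy(V-\mu Z)+ivZ}=e^{-v^2/2}\cdot e^{\mu^2y^2/2}E\,1_{\{S=s\}}e^{iyV}.$$
This factorization proves the independence. □

**LEMMA 5.2.** *Let $t_n\in\mathbb N$, $t_n\to\infty$, and let $P_{n,t}\in\mathfrak P$ have the $P_0$-density $1+tn^{-1/2}g_n$ for $0\le t\le t_n$. If $\int g_n^2\,dP_0\to1$ and $t_nn^{-1/2}\sup|g_n|\to0$, these families form a LAN path from $P_0$.*

PROOF. Condition (a) is immediate. The $P_{n,k_n}$-density of $P_{n,k_n+\theta}$ is $1+\theta n^{-1/2}\tilde g_n$, where $\tilde g_n=g_n/(1+k_nn^{-1/2}g_n)$. Under $P_{n,k_n}$, this function has mean 0 and variance tending to 1, and $n^{-1/2}\sup|\tilde g_n|\to0$.

By Lindeberg's theorem, $Z_n:=n^{-1/2}\sum_\nu\tilde g_n(x_\nu)\Rightarrow Z$. By Chebyshev's inequality, $n^{-1}\sum_\nu\tilde g_n(x_\nu)^2\to1$ in probability. Expanding the logarithm gives (2.4). □
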